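# Near-linear smoothed complexity of the simplex-like algorithm for linear Fisher markets

Claude

*Autonomous unpublished manuscript*

**Adsul, Sobhan Babu, Garg, Mehta and Sohoni gave a simplex-like algorithm for linear Fisher markets that admits the buyers one at a time. Their general bound on its number of pivots is exponential, but their experiments suggested a number linear in $N$, the number of non-zero utilities. We prove that the expected number is at most $4N$, for all budgets and every pattern of non-zero utilities, when these utilities are independent and uniform on arbitrary intervals $[0,\bar u_{ij}]$ and the buyers are sorted by money per non-zero utility. Under smoother noise the dependence on $N$ almost disappears. Suppose that arbitrary utilities are multiplied by independent log-normal factors of width $\sigma\le 1$. With $m$ buyers in random order and $n$ goods, the expected number of pivots is then $O((m+n)/\sigma)$, up to factors logarithmic in $N$ and in the ratio of the budgets. Under the same noise, with the buyers sorted by budget, we implement the algorithm so that it finds the exact equilibrium of the perturbed market in an expected $(N/\sigma)\log^{O(1)}(N/\sigma)$ arithmetic operations.**

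**Keywords:** Fisher market model, market equilibrium, simplex-like algorithm, smoothed analysis.

## Introduction

IN a linear Fisher market, $m$ buyers with fixed budgets and linear utilities compete for $n$ divisible goods. At an equilibrium, every buyer spends her budget on goods that give her the most utility per unit of money, and every good is sold. We write $N$ for the number of non-zero utilities.

The equilibrium is the optimum of the convex programs of Eisenberg and Gale [2] and of Shmyrev [3]. Devanur *et al.* [4] computed it in polynomial time, and Orlin [5] and Végh [6] in strongly polynomial time. Shmyrev's program is a convex flow problem, and such problems can be solved to high accuracy in almost linear time when the data are polynomially bounded [7].

Pivoting algorithms are much simpler than these methods. Eaves [8] gave one for the more general exchange model. Adsul *et al.* [1] found a polytope that has the Fisher equilibrium as a vertex, and an algorithm that walks to this vertex along edges. Garg *et al.* [9] made a related algorithm polynomial by scaling. For the algorithm of [1] itself, the general bound given there is $2^{m+n+1}$ pivots. On random instances, however, its authors observed a number of pivots linear in $N$, and they expected a far better bound to hold.

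Smoothed analysis [10] was introduced to explain gaps of this kind. Polynomial smoothed bounds are known for the shadow vertex simplex method [10, 11], for successive shortest paths [12], and for policy iteration on deterministic games [13, 14]. These results do not apply here, since the objective in [1] is not linear and the utilities sit in the constraint matrix in a fixed sparse pattern. For Leontief exchange markets there is evidence that perturbation does not help at all [15]. We know of no published average-case or smoothed bound for the algorithm of [1].

In this article, we prove the three bounds of Table 1. In each of them the budgets and the pattern of non-zero utilities are arbitrary. The parameter $\phi$ measures how concentrated the random utilities are (Definition 1). It is $1$ for uniform utilities, and about $1/\sigma$ for noise of width $\sigma$. Further, $R$ is the total money divided by the smallest budget, and $H_m=1+1/2+\dots+1/m$. The number $\rho$ is at most $R$, and at most $m$ if the richer buyers come first.

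**Table 1.** Expected number of pivots

| Utilities | Order of the buyers | Bound |
|---|---|---|
| Smooth downwards (uniform, Laplace noise) | By money per non-zero utility | $2(1+\phi)N$ (Theorem 8) |
| Smooth upwards (Gaussian or Laplace noise, Pareto, Fréchet) | Random | $2(m+nH_m)(1+\phi\ln R)$ (Theorem 11) |
| Independent, logarithms of bounded density | Any | $K=2N(1+\phi\ln\rho)$ (Theorem 15) |

The first bound is tight up to a constant factor. The second is nearly linear in the number of buyers and goods, although the polytope may have about $mn$ dimensions. In the third case we also give an implementation with $O(K\log^4K)$ expected arithmetic operations in total. We prove the linear bound for the model of the experiments in [1] as well, where the buyers are not sorted. Finally, with equal budgets, bounded degrees and utilities that are smooth downwards, adding or removing a buyer takes an expected number of pivots that is independent of the size of the market.

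The main idea is as follows. If we raise the utilities of all the goods that a buyer currently buys by one common factor, then prices and spending do not change, and all her other options become worse. So the probability that she is about to start buying a new good is governed by the number of goods she buys, and not by the number she could buy. Purchases form a forest and prices only rise, which lets us add up these probabilities over the whole run.

Shifting a random vector into its own cell of optimality is an idea used by Kalai and Vempala [16] and by Dadush and Hähnle [17]. The one-coordinate threshold argument behind the third bound comes from the isolation lemma [18, 19]. We also use backwards analysis [20]. Monotone prices were used to bound the changes in an online matching by Bernstein *et al.* [21].

*Organization.* We first describe the market and the random models. We then recall the algorithm and bound the growth of its variables. The next two sections bound the number of pivots and the number of arithmetic operations. After that we treat the experimental model and conclude. The data structure is described in Appendix A.

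## The random market model

### Problem formulation

The buyers are numbered $1,\dots,m$ in the order in which they are admitted. Buyer $i$ has money $b_i>0$, and there is one unit of each good. The pairs $e=(i,j)$ with utility $u_e=u_{ij}>0$ are called *edges*. They form a set $E$ of size $N$, and every buyer and every good lies on an edge. Buyer $i$ has $d_i$ edges. We put

$$B=\sum_i b_i,\qquad R=\frac{B}{\min_i b_i},\qquad \rho=\max_i\frac{b_i+\dots+b_m}{b_i}.$$

As in [1], $p_j$ is the price of good $j$, $z_{ij}$ is the money that buyer $i$ spends on it (the *flow* on the edge), and $1/y_i$ is her utility per unit of money. An equilibrium is a solution of

$$u_{ij}y_i\le p_j,\qquad z_{ij}\ge0,\qquad z_{ij}(p_j-u_{ij}y_i)=0\qquad\text{for }(i,j)\in E,\tag{1}$$

$$\sum_j z_{ij}=b_i\ \text{ for all } i,\qquad \sum_i z_{ij}=p_j\ \text{ for all } j.\tag{2}$$

A solution exists, and $y$ and $p$ are unique [1, 2]. The same holds when some buyers or edges are left out, provided that every remaining buyer has an edge. A good that nobody wants then has price zero.

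The *slack* of an edge is $\ln(p_j/(u_{ij}y_i))$. The edge is *tight* if $u_{ij}y_i=p_j$. For a set $X$ of buyers and goods, $b(X)$ is the money of its buyers and $p(X)$ is the total price of its goods.

### Random utilities

The set $E$ and the budgets are fixed. The vector $w=(\ln u_e)_{e\in E}$ is random, with a density $f$. The order of the buyers never depends on $w$. We write $1_S$ for the indicator vector of $S\subseteq E$.

**Definition 1.**

- *The utilities are **$\phi$-smooth downwards** if, for all $w$, all $S\subseteq E$ and all $\delta>0$,*
$$f(w-\delta 1_S)\ge(1-\delta|S|\phi)f(w).$$
- *They are **$\phi$-smooth upwards** if there are $\delta_0>0$ and a function $\psi\ge0$ with $\mathbb E\,\psi(w)\le\phi$ such that, for all $w$, all $S\subseteq E$ and all $0<\delta\le\delta_0$,*
$$f(w+\delta 1_S)\ge(1-\delta|S|\psi(w))f(w).$$
- *They are **$\phi$-bounded** if the $w_e$ are independent and each has a density of at most $\phi$.*

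The first two conditions do not require independence. The usual models satisfy them as follows.

**Lemma 2.** *Let the utilities be independent.*

(i) *If each $u_e$ is uniform on some interval $[0,\bar u_e]$, they are $1$-smooth downwards and $1$-bounded.*

(ii) *If $u_e=\bar u_e\exp(\sigma X_e)$ with $X_e$ standard Laplace, they satisfy all three conditions with $\phi=1/\sigma$.*

(iii) *If each $u_e$ is Pareto or Fréchet with shape $\theta$ and any scale, they are $\theta$-smooth upwards and $\theta$-bounded.*

(iv) *If $u_e=\bar u_e\exp(\sigma X_e)$ with $X_e$ standard normal, they are $(1+\sqrt{2\ln 2N})/\sigma$-smooth upwards and $1/\sigma$-bounded.*

(v) *If $u_e=\bar u_e+\sigma X_e$ with $0\le\bar u_e\le1$, $\sigma\le1$, and $X_e$ standard normal conditioned on $u_e>0$, they are $O(\sigma^{-1}\ln 2N)$-smooth upwards and $2/\sigma$-bounded.*

*Proof.* The bounds on the densities are direct calculations. For smoothness it suffices, by $\exp(-x)\ge1-x$, to bound the slope of the log-density of $w_e$ along the shift.

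In (i) the slope is $1$, and the support is closed under lowering $w_e$. In (ii) it is $\pm1/\sigma$. In (iii) it is at least $-\theta$, and the support is closed under raising $w_e$.

In (iv) and (v) take $\delta_0=\sigma$. In (iv) the slope along the shift is at least $-(1+|X_e|)/\sigma$, and $\mathbb E\|X\|_\infty\le\sqrt{2\ln2N}$. In (v) the slope at utility $u$ is $1-u(u-\bar u_e)/\sigma^2$. Along the shift we have $u\le3(1+|X_e|)$ and $u-\bar u_e\le3\sigma(1+|X_e|)$. Hence $\psi=9(1+\|X\|_\infty)^2/\sigma$ works. □

## The simplex-like algorithm

### The algorithm

Algorithm 1 restates the algorithm of [1], with the natural treatment of zero utilities. In *stage* $a$, the buyers $i<a$ have their full budgets and are called *old*. The money $s$ of buyer $a$ grows from $0$ to $b_a$, and the later buyers are absent. During this stage, $b(X)$ counts $s$ for buyer $a$. We use the total money $t=b_1+\dots+b_{a-1}+s$ as *time*. The algorithm maintains the equilibrium at time $t$, together with a forest $F$ of tight edges that carries all the flow.

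**Algorithm 1.** The simplex-like algorithm of [1]

```
F ← ∅;  p ← 0;
for a = 1, ..., m do
   s ← 0;  y_a ← min_j p_j / u_aj;
   add to F the edges attaining this minimum;               /* entries */
   while s < b_a do
      C ← the tree of F containing a;
      raise y_a and s, keeping C tight and p(C) = b(C), until
         an edge from a buyer in C to a good outside C
            becomes tight: add it to F;                     /* entry */
         or the flow on an edge of C drops to zero:
            remove it from F;                               /* exit */
         or s = b_a;                                        /* end of stage */
```

Entries, exits and ends of stages are called *events*. Every step along an edge of the polytope of [1] finishes with an event, and we count one *pivot* for each event. An entry in stage $a$ is *new* if its buyer is $a$, and *old* otherwise.

Between events, the variables outside $C$ are constant. Since $p(C)=b(C)$,

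$$d\ln y_i=d\ln p_j=\frac{dt}{b(C)}\qquad\text{for all buyers } i \text{ and goods } j \text{ in } C.\tag{3}$$

In particular, $y$ and $p$ never decrease.

Root $C$ at $a$, and let $T_v$ be the subtree of a vertex $v$. The edge above a good $j$ carries $p(T_j)-b(T_j)$, which increases. The edge above an old buyer $i$ carries $b(T_i)-p(T_i)$. Only edges of this second kind can exit. So the number of new entries in stage $a$ is the degree of $a$ in $F$ at the end of that stage.

**Lemma 3.** *With probability one, the tight edges never contain a cycle, a stage that starts with $y_a>0$ starts with a single entry, and no two events of the inner loop coincide. The run is then finite. Between events, $F$ is exactly the set of tight edges, and each of them carries positive flow.*

*Proof.* There are finitely many forests, so it is enough to see that each coincidence puts a non-trivial polynomial condition on the utilities. A tight cycle determines the utility of one of its edges from the others. An entry that coincides with another event does the same for the entering edge.

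Two exits, or an exit and the end of a stage, coincide only if $b(T)p(T')=b(T')p(T)$ for two subtrees of $C$ with different sets of goods. For the end of a stage, $T'$ is $C$ with $s=b_a$. This is a non-trivial linear equation in the prices, and the price ratios in $C$ take all positive values as the utilities on $C$ vary.

The last statement now follows by induction over the events. Within a stage, the variables defined by a fixed forest are affine in $s$, so an abandoned forest never returns. Hence the run is finite. □

From now on we ignore the exceptional values of $w$.

### Growth of the variables

Let $G_i$ be the total increase of $\ln y_i$ after stage $i$, and put $\hat y_i=b_i/\sum_j u_{ij}$.

**Lemma 4.**

(i) *The number of pivots is at most twice the number of entries.*

(ii) *From the end of stage $i$ onwards, $\hat y_i\le y_i\le(B/b_i)\,\hat y_i$.*

(iii) $G_i\le\ln\big((b_i+\dots+b_m)/b_i\big)\le\ln\rho$.

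*Proof.* (i) The final forest has at least $m$ edges, so the entries outnumber the exits by at least $m$. There are $m$ ends of stages.

(ii) Buyer $i$ spends only on tight edges, so $z_{ij}\le u_{ij}y_i$ for every $j$. Hence $b_i\le y_i\sum_j u_{ij}\le\sum_j p_j\le B$.

(iii) Let $(y,p,z)$ be the equilibrium at the end of stage $i$, and let $(y^*,p^*)$ be the final one. Put $x_j=z_{ij}/p_j\in[0,1]$ for the edges at $i$. Then

$$\frac{y_i^*}{y_i}\,b_i=y_i^*\sum_j u_{ij}x_j\le\sum_j p_j^*x_j\le b_i+\sum_j(p_j^*-p_j)\le b_i+\dots+b_m.\qquad\square$$

## Analysis of the number of pivots

### The rate of entries

Fix a time $t$ in stage $a$. Let $F\subseteq E$ be a forest whose edges cover exactly the present buyers and the goods that they want. Require the edges of $F$ to be tight, $z$ to vanish outside $F$, and eq. (2) to hold with the budgets of time $t$. This determines $(y,p,z)$ as a function of $w$.

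**Definition 5.** *The **cell** $A(t,F)$ is the set of $w$ for which $z>0$ on $F$ and all other edges at present buyers have positive slack. Let $C$ be the tree of $F$ containing $a$, and let $I$ be the set of old buyers in $C$. Among the edges at the buyers in $I$, let $S^+$ be those in $F$ and $S^-$ those not in $F$.*

Since $y$ and $p$ are unique, the cells of a fixed time are disjoint. If $w\in A(t,F)$, the algorithm has the forest $F$ at time $t$. Conversely, between events $w$ lies in the cell of the current forest. Note that $I$, $S^\pm$ and $b(C)$ depend only on $t$ and $F$.

**Lemma 6.** *Let $w\in A(t,F)$ and $\delta>0$. Then $w-\delta1_{S^-}$ and $w+\delta1_{S^+}$ both lie in $A(t,F)$. At both points, every edge of $S^-$ has slack greater than $\delta$.*

*Proof.* At the first point $(y,p,z)$ is unchanged. At the second point, keep $p$ and $z$, and multiply $y_i$ by $\exp(-\delta)$ for each $i\in I$. All edges of $F$ remain tight, and eq. (2) is unaffected. In both cases the slacks on $S^-$ grow by $\delta$, and all other slacks stay the same. □

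Along the run, define

$$V_a^\pm=\int_{\text{stage }a}\frac{|S^\pm|}{b(C)}\,dt.$$

**Proposition 7.** *The expected number of old entries in stage $a$ is at most $\phi\,\mathbb E\,V_a^-$ if the utilities are $\phi$-smooth downwards. It is at most $\mathbb E[\psi(w)V_a^+]$ if they are smooth upwards with the function $\psi$.*

*Proof.* We prove the second statement. For the first, use the shift $-\delta1_{S^-}$ and the constant function $\psi=\phi$.

Take $h>0$, and consider the grid of times in stage $a$ that are multiples of $h$. Fix a grid time $t$ and a forest $F$ with $I\neq\emptyset$, and put $\delta=h/b(C)$. As $b(C)\ge\min_i b_i$, we have $\delta\le\delta_0$ once $h$ is small.

Write $A=A(t,F)$, and let $A'$ be the part of $A$ where all edges of $S^-$ have slack greater than $\delta$. By Lemma 6, $A+\delta1_{S^+}\subseteq A'$. Therefore

$$\Pr[A']\ge\int_A f(w+\delta1_{S^+})\,dw\ge\Pr[A]-\delta|S^+|\int_A\psi f,$$

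that is,

$$\Pr[A\setminus A']\le h\,\frac{|S^+|}{b(C)}\int_A\psi f.\tag{4}$$

Let $Q_h$ be the number of pairs $(t,F)$ for which $w\in A\setminus A'$.

Now fix $w$. If $h$ is small enough, every old entry of the stage is preceded within time $h$ by its own grid time $t$, with no event from $t$ until the entry. At time $t$ the entering edge lies in $S^-$, and by eq. (3) its slack is at most $h/b(C)$. So $\liminf_{h\to0}Q_h$ is at least the number of old entries.

Summing eq. (4) over all $(t,F)$ bounds $\mathbb E\,Q_h$ by the expectation of $\psi(w)$ times a Riemann sum for $V_a^+$. The integrand $|S^+|/b(C)$ is piecewise continuous and at most $N/\min_i b_i$. Fatou's lemma and dominated convergence finish the proof. □

### A bound linear in the number of utilities

**Theorem 8.** *Let the utilities be $\phi$-smooth downwards, and let $b_1/d_1\ge\dots\ge b_m/d_m$. Then the expected number of pivots of Algorithm 1 is at most $2(1+\phi)N$. For independent utilities that are uniform on intervals $[0,\bar u_e]$, it is at most $4N$.*

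*Proof.* In stage $a$, the order of the buyers gives

$$|S^-|\le\sum_{i\in I}d_i\le\frac{d_a}{b_a}\sum_{i\in I}b_i\le\frac{d_a}{b_a}\,b(C).$$

The stage lasts for time $b_a$, so $V_a^-\le d_a$. By Proposition 7, it has at most $\phi d_a$ old entries in expectation. It has at most $d_a$ new entries. Sum over $a$ and apply Lemma 4(i). □

The same argument bounds each stage on its own.

**Corollary 9.** *Let the utilities be $\phi$-smooth downwards, let all budgets be equal, and let every buyer and every good lie on at most $D$ edges. Then each stage takes $O((1+\phi)D^2)$ pivots in expectation. So does the removal of any fixed buyer from the equilibrium.*

*Proof.* Scale the budgets to $1$. By the previous proof, a stage has at most $(1+\phi)D$ entries in expectation. An exit that leaves no old buyer in $C$ is followed by a new entry or by the end of the stage, so there are at most $D$ such exits.

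For the other exits, repeat the proof of Proposition 7 with the grid time that follows the exit. At that time the edge has slack at most $2h/b(C)$, for small $h$. It belongs to the set $S$ of edges outside $F$ at the goods of $C$, and Lemma 6 holds in the same way for the shift $-\delta1_S$. Moreover,
$$|S|\le(|I|+1)D^2\le2D^2\,b(C).$$
Hence there are at most $4\phi D^2$ such exits in expectation.

The equilibrium does not depend on the order of the buyers. So removing a buyer amounts to running a last stage backwards. □

Theorem 8 cannot be improved by more than a constant factor.

**Proposition 10.** *For every $\phi\ge1$ and every integer $q\ge\phi$, there is an instance with $N=4q+2$ that satisfies the assumptions of Theorem 8 and takes at least $\phi N/50$ pivots in expectation.*

*Proof.* There are two large goods $g_1,g_2$ and $q$ small goods. Let $u_e=\bar u_e\exp(-X_e/\phi)$ with independent standard exponential $X_e$. These utilities are $\phi$-smooth downwards.

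Buyer $k\in\{1,2\}$ has money $q+1$. She has $\bar u=1$ for $g_k$ and $\bar u=\varepsilon$ for every small good. Then come $2q$ buyers with money $1$, who alternately want only $g_1$ and only $g_2$. Thus $b_i=d_i$ for all $i$.

Consider the end of stage $2$ or of a later stage. Let $P_k$ be the money of the present buyers who want $g_k$. For fixed $X$ and $\varepsilon\to0$, the small goods have price $O(\varepsilon)$, so $y_k\to P_k/u_{kg_k}$. Hence, for a small good $j$,

$$\ln\frac{u_{1j}y_1}{u_{2j}y_2}\to\ln\frac{P_1}{P_2}-Z_j,\qquad Z_j=\ln\frac{u_{2j}\,u_{1g_1}}{u_{1j}\,u_{2g_2}}.$$

The sign of the left side decides who buys $j$. From stage to stage, $\ln(P_1/P_2)$ alternates between $0$ and values of at least $1/(3q)$. So if $0<Z_j<1/(3q)$ and $\varepsilon$ is small, good $j$ changes hands $2q$ times, and each change needs an entry.

The variable $\phi Z_j$ is a sum of two independent standard Laplace variables. Its density $(1+|x|)\exp(-|x|)/4$ exceeds $1/5$ on $[0,1/3]$. So the condition on $Z_j$ holds with probability at least $\phi/(15q)$. By Fatou's lemma, the lower limit of the expected number of entries as $\varepsilon\to0$ is at least $2\phi q/15\ge\phi N/45$. □

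### A bound nearly linear in the number of buyers and goods

**Theorem 11.** *Let the utilities be $\phi$-smooth upwards, and let the buyers be admitted in a uniformly random order. Then the expected number of pivots of Algorithm 1 is at most*

$$2\,(m+nH_m)(1+\phi\ln R).$$

*Proof.* We first fix $w$ and take expectations over the order only.

The forest at the end of stage $a$ is the set of tight edges in the equilibrium of the first $a$ buyers. So it depends only on the set of these buyers, and it has fewer than $a+n$ edges. Given this set, the last buyer is uniform in it, and her expected degree is at most $1+n/a$. Hence the expected number of new entries is at most $m+nH_m$.

*Claim.* *For every fixed $w$, the expectation of $\sum_aV_a^+$ over the order is at most $(m+nH_m)\ln R$.*

*Proof.* Let $J$ be the set of goods in $C$ whose parent is an old buyer. Every edge of $S^+$ lies directly above a buyer of $I$ or a good of $J$, so $|S^+|=|I|+|J|$. By eq. (3),

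$$\sum_aV_a^+=\sum_iG_i+\sum_jL_j,$$

where $L_j$ is the increase of $\ln p_j$ during the times when $j\in J$. By Lemma 4(iii), the first sum is at most $m\ln R$.

Fix a good $j$. In stage $a$, let $r=\max_{i<a}u_{ij}\hat y_i$. Lemma 4(ii) and eq. (1) give $p_j\ge r$. If $j\in J$, then $p_j=u_{ij}y_i$ for an old buyer $i$, and so also $p_j\le Rr$. The price never decreases. Therefore all the stages with the same value of $r$ together contribute at most $\ln R$ to $L_j$, and the stages with $r=0$ contribute nothing.

The numbers $u_{ij}\hat y_i$ do not depend on the order, and $r$ is their running maximum. The $a$th buyer raises it with probability at most $1/a$. So $r$ takes at most $H_m$ positive values in expectation, and the expectation of $L_j$ is at most $H_m\ln R$. □

Apply Proposition 7 to each order, and then average over the orders. By the claim, the expected number of old entries is at most $\mathbb E[\psi]\,(m+nH_m)\ln R$. The theorem follows from Lemma 4(i). □

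For log-normal noise of width $\sigma\le1$ and budgets within a polynomial ratio, the bound is $O(\sigma^{-1}(m+n)\log^{5/2}(m+n))$. It does not depend on the unperturbed utilities. For comparison, the final forest alone has at least $\max(m,n)$ edges.

**Remark 12.** The random order is needed. Give every buyer money $1$ and a private good, and let buyer $i$ value each of $k$ further goods at $\varepsilon^{m+1-i}$. For fixed multiplicative noise and small $\varepsilon$, each newcomer takes all $k$ of these goods. This causes $mk$ entries.

**Remark 13.** The algorithm can supply the noise itself. Given arbitrary utilities with $N\ge2$, perturb them as in Lemma 2(ii) with $\sigma=\varepsilon/(6\ln N)$, and use a random order. The expected number of pivots is at most $2(m+nH_m)(1+6\varepsilon^{-1}\ln N\ln R)$, and the output satisfies eq. (2) exactly. With probability at least $1-N^{-2}$, all $|\sigma X_e|$ are at most $\varepsilon/2$. In that case every purchase gives at least $\exp(-\varepsilon)$ times the best true utility per unit of money.

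### Bounded densities

Some distributions, such as the uniform distribution on a short interval, are smooth in neither direction. For these we remove one edge at a time. The same device is needed in the next section.

An edge at a buyer with $d_i=1$ enters once and never exits. So fix $e=(i,j)$ with $d_i\ge2$. Let primes denote the run on the market without $e$, and for times after the start of stage $i$ put

$$g(t)=\ln\big(p_j'(t)/y_i'(t)\big)\in[-\infty,\infty).$$

The primed run does not depend on $w_e$.

**Lemma 14.** *The edge $e$ has positive slack at time $t$ if and only if $w_e<g(t)$. In that case both runs have the same $y$ and $p$ at time $t$, and the slack is $g(t)-w_e$.*

*Proof.* If $w_e<g(t)$, the primed equilibrium with $z_e=0$ satisfies eqs (1) and (2) for the full market. If $e$ has positive slack, the full equilibrium satisfies them for the market without $e$. Now use the uniqueness of $y$ and $p$. □

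Put $\kappa=1+\phi\ln\rho$ and $K=2N\kappa$.

**Theorem 15.** *Let the utilities be $\phi$-bounded. For every order of the buyers, each edge enters at most $\kappa$ times in expectation. Hence the expected number of pivots of Algorithm 1 is at most $K$.*

*Proof.* The edge $e$ has at most one new entry. Condition on all the other utilities. By Lemma 14, an old entry of $e$ occurs only when $g$ decreases to the value $w_e$ after stage $i$.

Between consecutive events of the primed run, $g$ is monotone by eq. (3). Where it decreases, it does so by exactly the increase of $\ln y_i'$. Each such interval gives at most one entry, and only if $w_e$ lies in its image under $g$. By Lemma 4(iii), these images have total length at most $\ln\rho$. So the expected number of old entries of $e$ is at most $\phi\ln\rho$. Finally, apply Lemma 4(i). □

## Running time analysis

A direct implementation of a pivot scans the whole market. In this section we reduce the total cost to almost that of reading the input, when $\phi$ is constant. Arithmetic operations and comparisons have unit cost.

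### Next event procedure

Given a root $r$, let $\alpha_v$ be the value ($y_v$ or $p_v$) that a vertex $v$ in the tree of $r$ takes when the tree is tight and $r$ has value $1$. Let $\alpha(X)$ be the sum of $\alpha_j$ over the goods in $X$.

**Lemma 16.** *A forest $F\subseteq E$, with a number $k_i\in[0,\infty]$ for each buyer, can be maintained under insertions and deletions of edges and changes of the $k_i$ at a cost of $O(\log^3N)$ each. For a given root $r$ with tree $T$, the following can be found at the same cost:*

- *whether a given vertex $v$ lies in $T$, and if so $\alpha_v$;*
- *$\alpha(T)$ and the sum of the full budgets in $T$;*
- *a buyer $i\in T$ minimizing $k_i/\alpha_i$;*
- *the minimum of $b(T_i)/\alpha(T_i)$ over the buyers $i\ne r$ in $T$, with a buyer attaining it. The ratio is $\infty$ if $T_i$ has no goods.*

The proof combines standard data structures and is given in Appendix A.

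With root $a$, every vertex $v\in C$ has the value $\alpha_vy_a$. The edge above an old buyer $i$ exits when $y_a=b(T_i)/\alpha(T_i)$. The stage ends when $\alpha(C)y_a$ reaches the sum of the full budgets in $C$. A good $j\notin C$ has price $b(T)/\alpha(T)$, where $T$ is its tree rooted at $j$. So only the entries remain to be found.

We find them lazily. Every edge $e=(i,j)\notin F$ at a present buyer has a *key* $k_e$, which is an earlier value of $p_j/u_e$. The key is set to the current value when $i$ is admitted, when $e$ exits, and at the *resets* in Table 2. Prices only rise, so $e$ cannot become tight before $y_i$ reaches $k_e$. Each buyer keeps her keys in a heap, and $k_i$ is the least of them. An edge is taken out of its heap while it is in the list $L$.

**Table 2.** Next event procedure

```
Y ← least value of y_a at which an exit or the end of the stage occurs;
L ← ∅;
while some e = (i, j) ∉ F ∪ L with i ∈ C has k_e / α_i < Y do
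   add to L such an edge e with least k_e / α_i;            /* inspection */
   if j ∉ C then Y ← min{Y, p_j / (u_e α_i)};
y_a ← Y;  carry out the event that defines Y;
for every e = (i, j) ∈ L \ F do k_e ← p_j / u_e;            /* reset */
```

An edge $e$ from $i\in C$ to $j\notin C$ becomes tight at $y_a=p_j/(u_e\alpha_i)\ge k_e/\alpha_i$. So no uninspected edge becomes tight before $Y$, and the procedure finds the next event.

Edges are inspected in increasing order of $k_e/\alpha_i$, and $Y$ never drops below the value being inspected. Therefore

$$\text{every inspected edge } e=(i,j) \text{ has } y_i\ge k_e \text{ at the next event, before its key is reset.}\tag{5}$$

### The number of resets

**Lemma 17.** *If the utilities are $\phi$-bounded, the expected number of resets of each edge is $O(\kappa\log K)$.*

*Proof.* Fix $e=(i,j)$ with $d_i\ge2$. By Lemma 3, $e$ has positive slack at each of its resets, so Lemma 14 applies at these times.

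Consider two resets at times $t_1<t_2$, both with slack at least $x$. Keys never decrease, so eq. (5) gives $u_ey_i(t_2)\ge p_j(t_1)$. Combining this with the slack at $t_1$, and with the slack at $t_2$, we get

$$\ln y_i'(t_2)-\ln y_i'(t_1)\ge x\qquad\text{and}\qquad\ln p_j'(t_2)-\ln p_j'(t_1)\ge x.\tag{6}$$

After stage $i$, $\ln y_i'$ grows by at most $\ln\rho$. During stage $i$ of the primed run, either $p_j'=0$ throughout or only old buyers buy $j$. In the first case $e$ stays in $F$ and is not reset in this stage. In the second case, eq. (3) shows that $\ln p_j'$ grows in this stage by at most
$$\ln\Big(1+b_i\big/\min_{k<i}b_k\Big)\le\ln\rho.$$

We can therefore cut the time from the start of stage $i$ into at most $2+2\ln\rho/x$ disjoint intervals, which we call *$x$-epochs*. They are chosen so that $\ln p_j'$ varies by less than $x$ in each epoch of stage $i$, and $\ln y_i'$ does so in each later epoch. If $p_j'=0$ in stage $i$, that stage is a single epoch. The epochs do not depend on $w_e$. By eq. (6), each of them contains at most one reset with slack at least $x$. We now distinguish three ranges of the slack.

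*Case 1: slack at least $1/\phi$.* With $x=1/\phi$ there are at most $2\kappa$ epochs, and so at most $2\kappa$ such resets.

*Case 2: slack in $[x,2x)$, where $x=2^{-l}/\phi$ and $1\le l\le\lceil\log_2K\rceil$.* Let $\gamma$ be the infimum of $g$ over an $x$-epoch. If the epoch contains such a reset, then $w_e>\gamma-2x$. The event $\gamma-2x<w_e\le\gamma$ has probability at most $2\phi x$. If instead $w_e>\gamma$, then $e$ is tight at one time of the epoch and has positive slack at another. So $e$ enters or exits in this epoch.

By Theorem 15, $e$ has at most $2\kappa$ entries and exits in expectation. For each $l$, the expected number of such resets is thus at most

$$(2+2\ln\rho/x)\cdot2\phi x+2\kappa\le6\kappa.$$

*Case 3: slack less than $1/(\phi K)$.* A reset happens at the time $t$ of an event. Near $t$ the two runs have the same tight edges, so $t$ is also the time of an event of the primed run. Moreover, $g(t)-1/(\phi K)<w_e<g(t)$. For each event of the primed run this has probability at most $1/K$. By Theorem 15, that run has at most $K$ events in expectation. So there is at most one such reset in expectation. □

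**Theorem 18.** *Let the utilities be $\phi$-bounded. For every order of the buyers, Algorithm 1 with the procedure of Table 2 computes the exact equilibrium in an expected $O(K\log^4K)$ arithmetic operations, where $K=2N(1+\phi\ln\rho)$. If $b_1\ge\dots\ge b_m$, then $K\le2N(1+\phi\ln m)$.*

*Proof.* Every inspection is followed by the entry of the edge or by a reset. By Theorem 15 and Lemma 17, the expected total number of pivots, inspections and resets is $O(K\log K)$. Each of them takes $O(1)$ operations on the heaps and on the structure of Lemma 16. Admitting buyer $a$ takes $O(d_a)$ more. The final prices and flows are read off the forest in linear time. □

The implementation does not look at a buyer before her stage. So it works online: within the same total cost, it holds the exact equilibrium of the first $a$ buyers at the end of each stage $a$. Any one price can then be read in $O(\log^3N)$ operations.

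## The experimental model

The experiments in [1] draw the utilities and the budgets uniformly at random, with $m=n$, and do not sort the buyers. The linear bound holds there too.

**Theorem 19.** *Let $m=n$, let all $n^2$ utilities and all budgets be independent and uniform on $[0,1]$, and admit the buyers in the given order. Then the expected number of pivots of Algorithm 1 is $O(n^2)$.*

*Proof.* We have $|S^-|\le n|I|$, so $\sum_aV_a^-\le n\sum_iG_i$ by eq. (3). Apply Proposition 7 with $\phi=1$ for each value of the budgets. The expected number of pivots is at most $2n^2+2n\sum_i\mathbb E\,G_i$. It remains to show that $\sum_i\mathbb E\,G_i=O(n)$.

At the end of stage $i$, the total utility of the present buyers is $\sum_{k\le i}b_k/y_k$. It is at most $n$, since there are $n$ goods and no utility exceeds $1$. By eq. (1), every good $j$ then satisfies

$$\sum_{k\le i}b_ku_{kj}\le p_j\sum_{k\le i}\frac{b_k}{y_k}\le np_j.$$

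By Hoeffding's inequality, with probability at least $1-(n+1)\exp(-i/32)$ we have both $\sum_{k\le i}b_ku_{kj}\ge i/8$ for all $j$ and $\sum_ju_{ij}\ge n/4$. In that case $y_i\ge\min_jp_j\ge i/(8n)$ at the end of stage $i$, while $y_i\le4$ at all later times by Lemma 4(ii). So $G_i\le\ln(32n/i)$.

In every case, $G_i\le\ln n+\ln(1/b_i)$ by Lemma 4(iii). Since $\mathbb E\ln(1/b_i)=1$,

$$\mathbb E\,G_i\le\ln\frac{32n}{i}+1+\min\{1,\,(n+1)\exp(-i/32)\}\ln n.$$

The sum over $i$ is $O(n)$. □

## Conclusion

We have proved the linear behaviour that Adsul *et al.* observed for their algorithm. For uniform utilities and sorted buyers, it holds with the constant $4$ for all budgets and every pattern of non-zero utilities. Under Gaussian or Laplace noise of constant width and a random order, the expected number of pivots is linear in the number of buyers and goods, up to logarithmic factors. For such noise the whole computation takes a near-linear expected number of arithmetic operations. These are statements about random or perturbed utilities, and they do not bound the worst case of exact computation.

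Several questions remain. We do not know whether the factor $\ln R$ in Theorem 11 is needed, or whether the true order in Theorem 19 is smaller than $n^2$. Lemma 6 uses only the fact that rescaling the utilities of the goods a buyer buys leaves her indifferent among them. It may therefore give near-linear bounds for pivoting in exchange markets [8] and in markets with transportation costs [1, 22] as well.

## Appendix A. The data structure

*Proof of Lemma 16.* Attach to each vertex a pendant edge that carries its data. For a buyer the data are $b_i$ and $k_i$, and for a good they are a mark. A change of $k_i$ is a deletion and an insertion of the pendant edge.

We maintain the forest by top trees [23]. These decompose each tree recursively into *clusters*. A cluster is a subtree with at most two boundary vertices. It is either a single edge, or the union of two edge-disjoint clusters that share one vertex. Inserting an edge, deleting an edge, or making one or two given vertices the boundary of the top cluster takes $O(\log N)$ splits and joins of clusters, and $O(\log N)$ further time.

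For each cluster $Q$ and each of its boundary vertices $r$, we keep a record for $Q$ rooted at $r$, with $\alpha_r=1$. The *spine* is the path from $r$ to the other boundary vertex $r'$, and it is empty if there is none. Call an edge of $F$ in $Q$ *falling* if its lower end is a buyer. The *point* of a falling edge is the pair of totals $(\alpha,b)$ over the part of $Q$ below it. The record contains:

1. $\alpha_{r'}$, the totals $\alpha(Q)$ and $b(Q)$, and the least $k_i/\alpha_i$ in $Q$;
2. the least ratio $b/\alpha$ among the points of the falling edges off the spine;
3. the lower convex hull of the points of the falling edges on the spine.

Each minimum is stored with a buyer attaining it. A hull is stored in a persistent balanced search tree with affine maps attached to its nodes. It can then be scaled or translated in constant time, and split or concatenated in $O(\log N)$ time.

To join two clusters, use for each child the record rooted at its vertex nearest to $r$. Rescale the record of a child that does not contain $r$ by the value of its root. Item 1 then follows in constant time.

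If one child hangs below the spine of the other, translate the hull of the upper child by the totals of the lower one. If the spine of a child is not part of the spine of $Q$, its falling edges now count for item 2. Their least ratio $b/\alpha$ is attained on the lower hull, and is found by binary search. Item 2 is the minimum of these ratios and of the children's values.

If both spines are part of the spine of $Q$, the two sets of points are separated by a vertical line, because $\alpha$ increases as we go up the spine. Their joint hull consists of a prefix of one hull and a suffix of the other [24]. A nested binary search finds it in $O(\log^2N)$ time. If only one spine is part of that of $Q$, we keep its hull.

A split costs nothing, since the records of the children are never destroyed. Thus every update costs $O(\log^3N)$. To find $\alpha_v$, make $r$ and $v$ the boundary of the top cluster, which also tests whether they are connected. For the other queries, make $r$ the only boundary vertex and read items 1 and 2. □

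---

1. Adsul, B., Sobhan Babu, Ch., Garg, J., Mehta, R. and Sohoni, M., A simplex-like algorithm for linear Fisher markets. *Curr. Sci.*, 2012, **103**, 1033–1042.
2. Eisenberg, E. and Gale, D., Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Stat.*, 1959, **30**, 165–168.
3. Shmyrev, V. I., An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *J. Appl. Ind. Math.*, 2009, **3**, 505–518.
4. Devanur, N. R., Papadimitriou, C. H., Saberi, A. and Vazirani, V. V., Market equilibrium via a primal–dual algorithm for a convex program. *J. ACM*, 2008, **55**(5).
5. Orlin, J. B., Improved algorithms for computing Fisher's market clearing prices. In ACM Symposium on Theory of Computing, 2010.
6. Végh, L. A., A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.*, 2016, **45**, 1729–1761.
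7. Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M. and Sachdeva, S., Maximum flow and minimum-cost flow in almost-linear time. In IEEE Symposium on Foundations of Computer Science, 2022.
8. Eaves, B. C., A finite algorithm for the linear exchange model. *J. Math. Econ.*, 1976, **3**, 197–203.
9. Garg, J., Mehta, R., Sohoni, M. and Vishnoi, N. K., Towards polynomial simplex-like algorithms for market equilibria. In ACM–SIAM Symposium on Discrete Algorithms, 2013.
10. Spielman, D. A. and Teng, S.-H., Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004, **51**, 385–463.
11. Bach, E. and Huiberts, S., Optimal smoothed analysis of the simplex method. In IEEE Symposium on Foundations of Computer Science, 2025.
12. Brunsch, T., Cornelissen, K., Manthey, B., Röglin, H. and Rösner, C., Smoothed analysis of the successive shortest path algorithm. *SIAM J. Comput.*, 2015, **44**, 1798–1819.
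13. Loff, B. and Skomra, M., Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.
14. Asadi, A., Chatterjee, K. and Luo, R., Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.
15. Huang, L.-S. and Teng, S.-H., On the approximation and smoothed complexity of Leontief market equilibria. arXiv:cs/0602090, 2006.
16. Kalai, A. and Vempala, S., Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005, **71**, 291–307.
17. Dadush, D. and Hähnle, N., On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.*, 2016, **56**, 882–909.
18. Mulmuley, K., Vazirani, U. V. and Vazirani, V. V., Matching is as easy as matrix inversion. *Combinatorica*, 1987, **7**, 105–113.
19. Beier, R. and Vöcking, B., Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006, **35**, 855–881.
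20. Seidel, R., Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry* (ed. Pach, J.), Springer, 1993, pp. 37–67.
21. Bernstein, A., Holm, J. and Rotenberg, E., Online bipartite matching with amortized $O(\log^2n)$ replacements. *J. ACM*, 2019, **66**(5).
22. Chakraborty, S., Devanur, N. R. and Karande, C., Market equilibrium with transaction costs. In Workshop on Internet and Network Economics, 2010.
23. Alstrup, S., Holm, J., de Lichtenberg, K. and Thorup, M., Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 2005, **1**, 243–264.
24. Overmars, M. H. and van Leeuwen, J., Maintenance of configurations in the plane. *J. Comput. Syst. Sci.*, 1981, **23**, 166–204.
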